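\documentclass[letterpaper, 10pt, journal, twoside]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\title{Local Exponential Stability of Binocular Target Tracking off the Focal Segment: a Complex-Variable Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Chang et al.\ for two vehicles that track a stationary target in elliptic coordinates. Differentiating one complex identity puts the closed loop in triangular form. Local exponential stability is then read from the diagonal, for all positive gains and for every desired target location off the segment joining the vehicles. The original statement also admits locations on this segment, which its proof sets aside; we show that the statement is false for them. Away from the segment, the same triangular form gives exponential decay on compact sets, a bound on small errors under slow target drift, and convergence from arbitrary initial positions under an explicit gain condition.
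\end{abstract}

\section{Introduction}

This paper revisits the tracking controller of Chang, Sun, Zhou, Wang, Shen and Hu \cite{source}. Two vehicles serve as the foci of an elliptic coordinate system, and they translate, rotate and rescale their baseline until the target has prescribed coordinates. The main result, \cite[Theorem~1]{source}, asserts that the tracking error is exponentially stable when the target is at rest.

The only earlier proof that we know of is the original one. It inverts the coordinate map by radicals, differentiates the inverse quadrant by quadrant, and bounds the resulting coefficients through two monotonicity studies in an appendix. Related coordinates have been used for other controllers. Mehdifar et al.\ \cite{bipolar} describe formations in bipolar coordinates, and Bautista Villar et al.\ \cite{lifted} use the complex logarithm. Closest in method, Liu and de Queiroz \cite[Theorem~2]{liu} write their error dynamics as a state-dependent matrix times the error, and obtain local exponential stability from the diagonal of that matrix. We use the same standard device. The order in which we treat the three errors comes from \cite{source}, and the complex form of elliptic coordinates is classical \cite{moon}.

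We make two contributions. First, we observe that the coordinate map never has to be inverted. Its complex form can be differentiated directly, which removes the radicals, the quadrants, the Lyapunov function and the appendix. It also restores coupling terms that the original argument omits (Remark~2). The only stability result that we quote is the linearization theorem. Second, we determine the scope of the theorem. It holds exactly when the desired target location is off the segment between the vehicles (Theorem~1 and Proposition~1). It cannot be made global for all gains (Remark~3), but under a gain condition every solution starting off the segment converges (Corollary~1).

\section{Preliminary and problem statement}

\subsection{The binocular system}

We identify the plane with $\mathbb C$. The vehicles obey $\dot p_l=u_l$ and $\dot p_r=u_r$, with $p_l(0)\ne p_r(0)$, and the target is at $p_t$. Put
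\begin{equation*}
m=\frac{p_l+p_r}{2},\qquad d=\frac{p_r-p_l}{2},\qquad c=|d|.
\end{equation*}
In the frame that places the vehicles at $\mp c$, the target is at $z=x+iy=c(p_t-m)/d$.

\subsection{Elliptic coordinates in complex form}

The elliptic coordinates of the target are defined by $x=c\cosh\xi\cos\eta$ and $y=c\sinh\xi\sin\eta$, with $(\xi,\eta)$ in $D=[0,\infty)\times[0,2\pi]$. For $w=\xi+i\eta$ this reads $z=c\cosh w$, that is,
\begin{equation}
p_t=m+d\cosh w.
\label{identity}
\end{equation}
The set $\xi=0$ is the closed segment between the vehicles, which we call the \textit{focal segment}.

Let $h=|\sinh w|^2=\sinh^2\xi+\sin^2\eta$. Wherever $h>0$, we have $\coth w=a-ib$, where
\begin{equation}
a=\frac{\sinh\xi\cosh\xi}{h},\qquad b=\frac{\sin\eta\cos\eta}{h}.
\label{ab}
\end{equation}
Both $h$ and $a$ are positive when $\xi>0$. The unit vector in the direction of increasing $\xi$ is $n=\sinh w/\sqrt h$.

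\subsection{Problem statement}

Given $c^*>0$ and $(\xi^*,\eta^*)\in D$, the tracking error of \cite{source} is
\begin{equation*}
e=(e_1,e_2,e_3)^T=\big(2(c^2-(c^*)^2),\ \eta-\eta^*,\ \xi-\xi^*\big)^T.
\end{equation*}
Exponential stability has its usual, local meaning \cite{Khalil}: there are $r,K,k>0$ such that every solution with $\|e(0)\|<r$ exists for all $t\ge0$ and satisfies $\|e(t)\|\le K\|e(0)\|\exp(-kt)$.

\noindent\textbf{Problem 1.} Determine the desired formations for which the controller of \cite{source} makes $e=0$ exponentially stable.

We use the linearization theorem in the following form \cite[Corollary~4.3]{Khalil}. An equilibrium of a $C^1$ autonomous system is exponentially stable if all eigenvalues of the Jacobian at that point have negative real parts.

\section{Binocular Target Tracking}

\subsection{The control law}

For positive gains $\kappa_c,\kappa_\eta,\kappa_\xi$, set
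\begin{equation}
v_c=\kappa_c(c^*-c),\ \ v_\eta=\kappa_\eta(\eta^*-\eta),\ \ v_\xi=\kappa_\xi(\xi^*-\xi).
\label{speeds}
\end{equation}
In complex notation, the controller \cite[(10)--(12)]{source} is
\begin{equation}
\begin{cases}
u_l=(-v_\xi n+iv_\eta-v_c)\,d/c,\\
u_r=(-v_\xi n-iv_\eta+v_c)\,d/c.
\end{cases}
\label{controller}
\end{equation}

\noindent\textbf{Remark 1.} In \cite{source} the direction of translation is an angle $\varphi$, whose value is fixed by the relative motion \cite[(22)]{source}. The unit vector appearing there is the normalization of $\operatorname{sgn}(xy)(y\cos^2\eta+ix\sin^2\eta)=c|\sin\eta\cos\eta|\sinh w$. Extended continuously to the axes, it equals $n$. That equation therefore reads
\begin{equation}
\dot z=v_\xi n+iv_\eta z/c,
\label{relative}
\end{equation}
and it corresponds to $\exp(i\varphi)=-n$, as in (\ref{controller}).

\subsection{Stability analysis for a stationary target}

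\noindent\textbf{Theorem 1.} Let the target be stationary. For all positive gains, all $c^*>0$ and all $(\xi^*,\eta^*)\in D$ with $\xi^*>0$, the controller (\ref{speeds})--(\ref{controller}) makes $e=0$ an exponentially stable equilibrium.

\noindent\textbf{Proof.}

$\bullet$ \textit{Step 1:} the closed loop

By (\ref{controller}), $\dot m=-v_\xi n\,d/c$ and $\dot d=(v_c-iv_\eta)d/c$. In particular, $\dot c=c\operatorname{Re}(\dot d/d)=v_c$. Differentiating (\ref{identity}) and multiplying by $c/d$ gives
\begin{equation}
\frac cd\,\dot p_t=-v_\xi n+(v_c-iv_\eta)\cosh w+c\,\dot w\sinh w.
\label{derivative}
\end{equation}
Since $\dot p_t=0$, division by $\sinh w$ yields $c\dot w=v_\xi/\sqrt h+(iv_\eta-v_c)(a-ib)$. Taking imaginary and real parts, we obtain
\begin{equation}
\begin{aligned}
\dot c&=v_c,\\
c\,\dot\eta&=b\,v_c+a\,v_\eta,\\
c\,\dot\xi&=-a\,v_c+b\,v_\eta+v_\xi/\sqrt h.
\end{aligned}
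\label{loop}
\end{equation}

$\bullet$ \textit{Step 2:} the eigenvalues

Let $s=(c,\eta,\xi)^T$. By (\ref{speeds}), system (\ref{loop}) has the form $\dot s=-M(s)(s-s^*)$. The matrix $M$ is smooth on $\Omega=\{s\in\mathbb R^3: c>0,\ \xi>0\}$, and it is lower triangular with the positive diagonal entries
\begin{equation}
\kappa_c,\qquad \frac{\kappa_\eta a}{c},\qquad \frac{\kappa_\xi}{c\sqrt h}.
\label{diagonal}
\end{equation}
The Jacobian at $s^*$ is $-M(s^*)$, so its eigenvalues are negative and $s^*$ is exponentially stable. As $e_1=2(c+c^*)(c-c^*)$, the norms $\|e\|$ and $\|s-s^*\|$ agree up to constant factors near $s^*$, and the same holds for $e=0$.

Finally, $\eta$ never leaves $[0,2\pi]$, so the cases $\eta^*\in\{0,2\pi\}$ are included. Indeed, on the planes $\eta=0$ and $\eta=2\pi$ we have $c\dot\eta=\kappa_\eta a(\eta^*-\eta)$, so each plane is either invariant or crossed only inwards. \qed

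\noindent\textbf{Remark 2.} The last two entries of (\ref{diagonal}) are the coefficients $F_2$ and $F_3$ defined in Steps~2 and~3 of \cite{source}. The terms $bv_c$ and $-av_c$ are missing there, because $\eta$ and $\xi$ are differentiated with $c$ held fixed. The term $bv_\eta$ is found there, but it is left out of the final estimate for $V=\|e\|^2/2$. This matters, since for $e_1=0$,
\begin{equation*}
c\dot V=-\kappa_\eta a\,e_2^2-\kappa_\eta b\,e_2e_3-\kappa_\xi e_3^2/\sqrt h.
\end{equation*}
If $\kappa_\eta b^2\sqrt h>4\kappa_\xi a$ at $s^*$, then $\dot V$ takes positive values arbitrarily close to $e=0$. In the proof above, all three terms lie below the diagonal and need no estimate.

\subsection{Large errors and a slowly drifting target}

The appendix of \cite{source} bounds the decay rates on a region where $y\ge\mu>0$ and $|z|$ is bounded, and \cite[Theorem~2]{source} treats a drifting target. A standard diagonal rescaling of (\ref{loop}) covers both situations. For a moving target, we let $\eta$ vary continuously in $\mathbb R$. This agrees with the convention $\eta\in[0,2\pi]$ near $s^*$ whenever $0<\eta^*<2\pi$.

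\noindent\textbf{Theorem 2.} Let $\xi^*>0$, and let $p_t$ be piecewise $C^1$ with $|\dot p_t|\le\varepsilon$, where $\varepsilon\ge0$. For every compact $S\subset\Omega$ there are $K\ge1$ and $k>0$, independent of $\varepsilon$ and of the target path, such that
\begin{equation}
\|e(t)\|\le K\big(\|e(0)\|\exp(-kt)+\varepsilon\big)
\label{bound}
\end{equation}
whenever $s([0,t])\subset S$. If $\|e(0)\|$ and $\varepsilon$ are small enough, then such a bound holds for all $t\ge0$.

\noindent\textbf{Proof.} Keeping $\dot p_t$ in (\ref{derivative}) gives $\dot s=-M(s)(s-s^*)+g$, where $\|g\|=|\dot p_t|/(c\sqrt h)$. By compactness, there are $L,k>0$ such that, on $S$, $\|g\|\le L\varepsilon$ and the entries (\ref{diagonal}) are at least $2k$.

Let $W=\operatorname{diag}(1,\theta,\theta^2)$. The $(j,l)$ entry of $WMW^{-1}$ is $\theta^{j-l}M_{jl}$. Hence, for a small fixed $\theta\in(0,1]$, its off-diagonal part has norm at most $k$ on $S$. Then $\sigma=W(s-s^*)$ satisfies
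\begin{equation*}
\sigma^T\dot\sigma\le-k\|\sigma\|^2+L\varepsilon\|\sigma\|,
\end{equation*}
so $\|\sigma(t)\|\le\|\sigma(0)\|\exp(-kt)+L\varepsilon/k$. This proves (\ref{bound}), since $\|\sigma\|$ and $\|e\|$ agree up to constant factors on $S$.

For the last claim, take $S=\{s: c>0,\ \|e\|\le r\}$ with $0<r<\min\{2(c^*)^2,\xi^*\}$. If $K(\|e(0)\|+\varepsilon)<r$, then (\ref{bound}) prevents the solution from reaching the boundary of $S$. \qed

\section{Further Results and Discussions}

This section examines the scope of Theorem~1 and is not needed for its proof. The target is stationary throughout.

\subsection{Desired locations on the focal segment}

The statement of \cite[Theorem~1]{source} allows $\xi^*=0$, although \cite[Remark~3]{source} excludes the segment from the proof. This case cannot be added to Theorem~1. Note that (\ref{loop}) remains meaningful on the segment, except at its endpoints.

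\noindent\textbf{Proposition 1.} If $\xi^*=0$, then $e=0$ is not an exponentially stable equilibrium of (\ref{loop}) on $D$, whatever $c^*$, $\eta^*$ and the gains are.

\noindent\textbf{Proof.} Suppose that it is, and take a small initial error with $e_1(0)=0$ and $e_2(0)\ne0$. Then $c\equiv c^*$, and (\ref{loop}) gives
\begin{equation*}
e_2(t)=e_2(0)\exp\Big(-\frac{\kappa_\eta}{c^*}\int_0^t a\,d\tau\Big).
\end{equation*}
If $\sin\eta^*\ne0$, then $h$ stays bounded away from zero. By (\ref{ab}), $a$ is at most a constant times $\xi=e_3$, which decays exponentially. If $\sin\eta^*=0$, choose in addition $\xi(0)=0$. Here $bv_\eta=-\kappa_\eta e_2\sin e_2\cos e_2/h\le0$, so $\dot\xi\le0$, and a solution in $D$ must have $\xi\equiv0$ and $a\equiv0$. In both cases the integral is bounded. Thus $e_2\not\to0$, a contradiction. \qed

Redefining the controller on the segment would not restore the original statement. For the midpoint $(\xi^*,\eta^*)=(0,\pi/2)$, small errors give $bv_\eta\ge0$, so $c\dot\xi\ge-\kappa_\xi\xi/\sqrt h$ when $c=c^*$. The above solutions with $\xi(0)>0$ then never meet the segment.

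\subsection{Convergence from distant initial positions}

Global convergence is inferred in \cite{source} from simulations. The next result shows that the focal segment is the only possible obstruction.

\noindent\textbf{Corollary 1.} Let $\xi^*>0$, and consider a maximal solution in $\Omega$ with $\eta(0)\in[0,2\pi]$. If $\inf_t\xi(t)>0$, then the solution exists for all $t\ge0$ and $e(t)\to0$ exponentially. This is the case for every such solution if
\begin{equation}
\kappa_\xi\xi^*>2\pi\kappa_\eta+\kappa_cc^*.
\label{gain}
\end{equation}

\noindent\textbf{Proof.} By (\ref{loop}), $c$ stays between $c(0)$ and $c^*$; let $\bar c$ be the larger of the two. As shown above, $\eta$ stays in $[0,2\pi]$. Equation (\ref{relative}), which also follows from (\ref{derivative}), gives
\begin{equation*}
\frac{d}{dt}|z|^2=2v_\xi\operatorname{Re}(z/n)=2ca\sqrt h\,v_\xi.
\end{equation*}
We have $c\sinh\xi\le|z|\le c\cosh\xi$. Thus $|z|>\bar c\cosh\xi^*$ forces $\xi>\xi^*$, and then $|z|$ decreases. So $|z|$ and $\xi$ are bounded above. If $\inf\xi>0$, the solution stays in a compact subset of $\Omega$. It therefore exists for all time, and Theorem~2 applies with $\varepsilon=0$.

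Next, (\ref{ab}) gives $|b|\sqrt h\le1$ and $0<a\sqrt h\le\cosh\xi$. Since $|v_\eta|\le2\pi\kappa_\eta$ and $v_c<\kappa_cc^*$,
\begin{equation*}
c\sqrt h\,\dot\xi\ge\kappa_\xi(\xi^*-\xi)-2\pi\kappa_\eta-\kappa_cc^*\cosh\xi.
\end{equation*}
Under (\ref{gain}), the right side is positive on some interval $0\le\xi\le\xi_0$ with $\xi_0>0$. Hence $\xi(t)\ge\min\{\xi(0),\xi_0\}$. \qed

\noindent\textbf{Remark 3.} Condition (\ref{gain}) is only sufficient, but some condition is needed. Take $\xi^*>0$, $\eta^*=\pi$, $c=c^*$, and gains with $\gamma:=\pi\kappa_\eta/(4\sqrt2)-\kappa_\xi\xi^*>0$. As $z\to-c/\sqrt2$ from above, $\eta\to3\pi/4$ and $n\to i$, so $\dot z\to-i\gamma$ by (\ref{relative}). From below, $\eta\to5\pi/4$ and $\dot z\to i\gamma$. Every solution starting near this point therefore reaches the segment in finite time and cannot leave it on either side. Nor can it slide along the segment, because both one-sided limits of $\dot z$ are purely imaginary there.

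\section{Concluding Remarks}

We have derived the stability theorem of \cite{source} from one differentiation of $p_t=m+d\cosh w$. The closed loop is triangular, and it is locally exponentially stable exactly when $\xi^*>0$. Enclosing the target between the two vehicles at an exponential rate would require a different control law.

\end{document}
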